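\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\KM}{\mathsf{M}}
\newcommand{\Bu}{\mathsf{B}}
\allowdisplaybreaks[1]

\begin{document}

\title{The Number of Aligned Polar Blocks Needed for Compound Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polar code can be made to serve several channels by aligning a number of polar blocks and decoding them successively. We determine how many blocks this takes for classical-quantum channels of low capacity. We allow $K$ arbitrarily long blocks of Ar{\i}kan's transform, fed directly to the channel, linked by any outer code, and decoded successively in any order that depends only on the channel. For the class of binary-input channels with symmetric Holevo information at least $C$, and for fixed $K$, the best rate as $C\to0$ is of order $C\,(\log\log(1/C)/\log(1/C))^{1/K}$. To reach any fixed fraction of $C$ strictly between zero and one, $\Theta(\log\log(1/C))$ blocks are necessary and sufficient. The effect is quantum, since for classical channels one block already achieves $C\ln2$. The converse comes from an explicit family of $m+1$ qutrit channels on which the best fraction of capacity tends to $\max\{0,1-m/K\}$. The same bounds hold for the sum rate when several senders' inputs are added modulo two.
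\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{eak} signals bring out a basic difference between classical and quantum communication. Two nearly identical probability distributions carry an amount of information proportional to one minus their overlap. Two nearly identical pure states carry more, by a logarithmic factor, and the receiver can collect the surplus only by measuring many signals jointly. This is the regime of optical communication at low photon number. Polar codes \cite{A09} with a quantum successive cancellation decoder achieve the symmetric Holevo information in this regime, as in any other \cite{WG13,GW12}.

In a network, one code has to serve several channels, and the good indices of a polar code depend on the channel. Hirche, Morgan and Wilde \cite{HMW} overcame this obstacle for compound classical-quantum multiple access channels (cq-MACs), and thereby reached the Han--Kobayashi region without a simultaneous decoder. Following Hassani and Urbanke \cite{HU13} and Wang and \c{S}a\c{s}o\u{g}lu \cite{WS14}, they take several polar blocks and \emph{align} them. An index that is good only for the first channel is tied to an index of another block that is good only for the second. Each doubling of the number of blocks halves one sender's fraction of incompatible indices. It is natural to ask how much of this growth a better method of linking the blocks could avoid.

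For a classical binary-input channel, alignment gains at most a constant factor in rate. Hassani, Korada and Urbanke \cite{HKU09} showed that one block falls short of the compound capacity in general. Their lower bound also implies that one block achieves rate $C\ln2$ simultaneously on all channels of symmetric capacity at least $C$. Renes, Sutter and Hassani \cite{RSH14} gave further criteria for two sets of good indices to be incompatible. The converse bounds in these works concern a single block. Limitations of successive decoding for rate-split random codes appear in \cite{FS12,WKCPS17}, and a quantum cost of universality in the error exponent was found in \cite{WHMC26}.

On the constructive side, the staircase of \cite{HU13} uses more blocks than there are indices in a block. The other scheme in \cite{HU13} reduces the class of classical channels to a finite set by compactness. For quantum outputs, even a reduction to bounded dimension with a small loss of Holevo information is impossible \cite{SZ26}.

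\smallskip

Here we show that, with quantum outputs, no fixed number of blocks secures any fixed fraction of capacity, and we find the number that does. Let $\cQ(C)$ be the class of all binary-input cq channels with symmetric Holevo information at least $C\le1/16$. Let $R_K$ be the best rate of $K$ linked polar blocks under successive decoding. We prove that
\begin{equation}\label{main}
\frac{\lambda^{-1/K}}{200K^2}\;\le\;\frac{R_K(\cQ(C))}{C}\;\le\;5\lambda^{-1/K},
\qquad \lambda=\frac{\log(1/C)}{\log\log(1/C)} .
\end{equation}
We also prove that, for every fixed $\theta\in(0,1)$, the least $K$ with $R_K(\cQ(C))\ge\theta C$ is $\Theta(\log\log(1/C))$ as $C\to0$.

The upper bound needs only finitely many channels. For each $m$ we exhibit $m+1$ qutrit channels of capacity $C$ for which $R_K/C\to\max\{0,1-m/K\}$ as $C\to0$. For $m=1$, this says that almost all good indices can be incompatible, and that the fraction $1-1/K$ guaranteed by alignment for one sender is the best possible. For $m\ge K$, it says that every way of linking $K$ blocks loses almost the entire capacity.

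The converse allows nonlinear outer codes, any channel-dependent interleaving of the blocks, arbitrary measurements, and lists of subexponential size. It assumes that the blocks use Ar{\i}kan's transform and feed the channel directly. It therefore does not apply to constructions that place another transform next to the channel, such as that of \cite{SW13}.

Two ideas drive the proofs. For the converse, we bound the entropy of the code by following the decoding orders of the different receivers in turn. For the constructions, we show that a single minus transform removes the logarithmic surplus described above, in every output dimension. This fixes the shape of the good set of an arbitrary cq channel well enough to schedule a short staircase.

Section~\ref{prel} fixes notation and the coding model. Section~\ref{bounds} proves a general converse and a general construction. Section~\ref{example} presents the qutrit channels. Section~\ref{minus} studies the minus transform, and Section~\ref{universal} applies the results to $\cQ(C)$. Section~\ref{concl} lists some questions that remain.

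\section{Preliminaries}\label{prel}

\subsection{Notation and definitions}

Logarithms are to base two, $h$ is the binary entropy, and $p*\delta=p(1-\delta)+(1-p)\delta$. We write $x_+=\max\{x,0\}$. Throughout,
\[
0<C\le1/16,\qquad \Lambda=\log(1/C),\qquad \lambda=\Lambda/\log\Lambda .
\]
A channel $W:x\mapsto\rho_x$ has input $x\in\{0,1\}$ and a finite-dimensional output. Its symmetric Holevo information is $I(W)$, and its root fidelity is $Z(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$. It is \emph{symmetric} if $\rho_1=\Gamma\rho_0\Gamma$ for a Hermitian unitary $\Gamma$. A channel is \emph{degraded} from $W$ if it is obtained by applying a quantum operation to the output of $W$. Degrading cannot increase $I$ or decrease $Z$.

\subsection{Polarization of classical-quantum channels}

Send independent uniform bits $x_1,x_2$ through two copies of $W$. The channel $W^-$ maps $x_1\oplus x_2$ to the two outputs. The channel $W^+$ maps $x_2$ to the two outputs together with $x_1\oplus x_2$. Both transforms preserve degradation. Wilde and Guha \cite{WG13} proved that
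\begin{gather}
I(W^-)+I(W^+)=2I(W),\qquad Z(W^+)=Z(W)^2,\qquad Z(W^-)\le2Z(W)-Z(W)^2,\label{rec}\\
\log\frac{2}{1+Z(W)}\le I(W)\le\sqrt{1-Z(W)^2}.\label{IZ}
\end{gather}

A polar block of length $N$, a power of two, sends $u^NG_N$, where $G_N$ is Ar{\i}kan's matrix. Its split channels are the channels $W^{\bs}$ with $\bs\in\{-,+\}^{\log N}$, in lexicographic order with $-$ first. For a string $\bs$ of length $d$, the indices whose string begins with $\bs$ form an interval $[\bs]$. We say that $[\bs]$ has \emph{length} $2^{-d}$ and \emph{information} $2^{-d}I(W^{\bs})$. By \eqref{rec}, information is additive under subdivision. For dyadic $t\in[0,1]$, the \emph{profile} $P_W(t)$ is the information of the first $tN$ indices. It is nondecreasing in $t$ and does not depend on $N$. We write $+^j$ for $j$ plus signs. The channel $W^{+^j}$ repeats its input $2^j$ times and adds a random mask known to the receiver.

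An index is \emph{good} for $W$ if its split channel has $Z\le2^{-N^{1/3}}$. We use two facts, for a fixed string $\bs$ of length $d$ and $N\to\infty$.
\begin{itemize}
\item[(P)] The interval $[\bs]$ contains $(I(W^{\bs})-o(1))2^{-d}N$ good indices \cite{WG13}.
\item[(E)] For each $z<1$, the interval $[\bs]$ has a subset of size $(1-z-o(1))2^{-d}N$ that is good for \emph{every} $W$ with $Z(W^{\bs})\le z$.
\end{itemize}
Fact (E) is the erasure comparison of \cite{HKU09}. The maps $z^2$ and $2z-z^2$ in \eqref{rec} are increasing and are exact for erasure channels. One can therefore take the good indices of the channel with erasure probability $z$.

For commuting outputs, $1-Z(W)\ge I(W)\ln2$. Indeed, an output symbol with posterior bias $y$ contributes $\sum_{i\ge1}\binom{2i}{i}4^{-i}\frac{y^{2i}}{2i-1}$ to the left side and $\sum_{i\ge1}\frac1{2i}\frac{y^{2i}}{2i-1}$ to the right side. Together with (E), this gives the classical rate $C\ln2$ quoted above.

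\subsection{Aligned codes for the compound MAC}\label{model}

Let $\cW$ be a set of channels. The receiver knows which $W\in\cW$ is in use, and the senders do not. We allow $k\ge1$ senders, connected through the cq-MAC
\[
(x_1,\dots,x_k)\mapsto\rho_{x_1\oplus\dots\oplus x_k}.
\]
All our bounds hold for every $k$, so we omit it from the notation. The case $k=1$ is the ordinary compound channel.

A \emph{$K$-block code} is a random binary array $U$ with one row of length $N$ for each sender and each of $K$ blocks. A sender's rows are an arbitrary function of its uniform message and of a shared random seed $\Omega$, one-to-one in the message. Each row is multiplied by $G_N$ and transmitted in its block. The sum rate is $H(U|\Omega)/(KN)$.

A \emph{prefix} is a set of positions that meets every row in an initial segment. A \emph{path} is a chain of prefixes that grows from the empty set to the whole array, one position at a time. For $K=1$, paths are the monotone chain rules of \cite{A12,HMW}. For a prefix $\cD$, let $B_\cD$ be the output of all $KN$ channel uses when the entries of $U$ outside $\cD$ are replaced by fresh uniform bits. We call the code \emph{$\varepsilon$-successively decodable} for $W$ if there is a path on which every prefix satisfies
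\begin{equation}\label{sd}
H(U_\cD|B_\cD\,\Omega)\le\varepsilon N .
\end{equation}
This expresses the defining feature of successive cancellation, which is that bits not yet reached are treated as noise. By Fano's inequality, \eqref{sd} holds with $\varepsilon=o(1)$ whenever some measurement on $B_\cD\Omega$ yields a list of size $2^{o(N)}$ that contains $U_\cD$ with probability $1-o(1)$.

We define $R_K(\cW)$ as the supremum of the numbers $R$ with the following property. For every $\varepsilon>0$ there are $K$-block codes of sum rate at least $R$, with arbitrarily large $N$, that are $\varepsilon$-successively decodable for all $W\in\cW$. The path may depend on $W$.

The usual aligned codes, with random frozen values, fit this definition. Suppose that $U$ is the sum of a uniform array $\Omega$ and a function of the messages. Suppose also that each position on the path either is determined by $\Omega$ and the earlier positions, or has a good split channel. The array that produces $B_\cD$ is again uniform. The error analysis of the quantum successive cancellation decoder \cite{WG13,HMW} therefore applies to that decoder stopped at $\cD$. It recovers $U_\cD$ with error probability at most $2(kKN2^{-N^{1/3}})^{1/2}$. All codes constructed below are of this kind, with one active sender. The rows of the other senders are frozen and are read first.

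\section{Bounds for aligned codes}\label{bounds}

\subsection{Switching between decoding paths}

Fix a code and put $f(\cE)=H(U_\cE|\Omega)$. Let $\tilde U$ be a uniform array, let $\tilde B$ be its output, and put $\Phi_W(\cE)=I(\tilde U_\cE;\tilde B)$. The \emph{progress} $t_b(\cE)$ of a prefix in block $b$ is the length of its shortest row in that block, divided by $N$. The entries $\tilde U_\cE$ determine the first $t_b(\cE)N$ bits of the sum of the rows of block $b$, and they leave the other bits of that sum uniform. Hence
\begin{equation}\label{Phi}
\Phi_W(\cE)=N\sum_{b}P_W(t_b(\cE)).
\end{equation}
Our first step shows that a receiver's path can be joined from any prefix.

\begin{prop}\label{switch}
Let $W$ be symmetric and let $\cD$ satisfy \eqref{sd}. Then every prefix $\cE$ satisfies
\[
f(\cE\cup\cD)-f(\cE)\le\Phi_W(\cE\cup\cD)-\Phi_W(\cE)+\varepsilon N .
\]
\end{prop}

\begin{IEEEproof}
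Put $\mathcal A=\cD\setminus\cE$ and $\mathcal F=\cD\cap\cE$. Since $U$ is classical, \eqref{sd} gives
\[
H(U_{\mathcal A}|U_\cE\Omega)\le H(U_{\mathcal A}|U_{\mathcal F}\Omega)\le I(U_{\mathcal A};B_\cD|U_{\mathcal F}\Omega)+\varepsilon N .
\]
By symmetry and the linearity of $G_N$, the state of $B_\cD$ given $U_\cD=u$ is $\Gamma_u\bar\rho\,\Gamma_u$. Here $\bar\rho$ is fixed and $u\mapsto\Gamma_u$ is a unitary representation of $\mathbb F_2^{\cD}$. The Holevo information of a distribution on $u_{\mathcal A}$ therefore does not depend on $u_{\mathcal F}$, and it is invariant under translation. It is also concave, so the uniform distribution maximizes it. Thus
\[
I(U_{\mathcal A};B_\cD|U_{\mathcal F}\Omega)\le I(\tilde U_{\mathcal A};\tilde B|\tilde U_{\mathcal F})\le I(\tilde U_{\mathcal A};\tilde B|\tilde U_\cE),
\]
where the last step uses the independence of the entries of $\tilde U$. The final expression equals $\Phi_W(\cE\cup\cD)-\Phi_W(\cE)$.
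\end{IEEEproof}

In particular, $R_K(\cW)\le I(W)$ for every symmetric $W\in\cW$. We obtain more by switching repeatedly, each time to a channel whose information lies earlier in the block.

\begin{prop}\label{converse}
Let $W_0,\dots,W_m$ be symmetric channels with $I(W_s)=C$ whose profiles satisfy $P_0\le P_1\le\dots\le P_m$. Suppose that there are numbers $p_-,p_+$ and dyadic $\tau_1,\dots,\tau_m\in(0,1)$ such that
\[
P_{s-1}(\tau_s)\le p_-\quad\text{and}\quad P_s(\tau_s)\ge p_+\qquad(1\le s\le m).
\]
Then
\[
R_K(\{W_0,\dots,W_m\})\le C-\frac{\min\{m,K\}}{K}\,(p_+-p_-).
\]
\end{prop}

\begin{IEEEproof}
Discarding channels if necessary, assume that $m\le K$. Take an $\varepsilon$-successively decodable code with $N$ so large that every $\tau_sN$ is an integer. Start with $\cE_0=\emptyset$ and with all blocks unmarked. In stage $s=1,\dots,m$, let $\cD$ be the first prefix on the path of $W_{s-1}$ for which some unmarked block has progress at least $\tau_s$ in $\cE_{s-1}\cup\cD$. Set $\cE_s=\cE_{s-1}\cup\cD$, and mark one such block $b_s$. Finally, let $\cE_{m+1}$ be the whole array, which lies on the path of $W_m$.

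Apply Proposition~\ref{switch} to each of these $m+1$ steps and add the results. By \eqref{Phi},
\begin{equation}\label{tele}
\frac{H(U|\Omega)}{N}\le KC-\sum_b\sum_{s=1}^m(P_s-P_{s-1})(t_b(\cE_s))+(m+1)\varepsilon .
\end{equation}
Every term in the double sum is nonnegative. It remains to show that each marked block contributes at least $p_+-p_-$.

Fix $s$, and let $s'\le s$ be the last stage with $\cE_{s'}\ne\cE_{s'-1}$. Such a stage exists because $\cE_1\ne\emptyset$. Progress grows in steps of $1/N$, and $b_s$ was unmarked when stage $s'$ began. By the stopping rule,
\[
\tau_s\le t\le\tau_{s'},\qquad\text{where } t=t_{b_s}(\cE_{s'})=\dots=t_{b_s}(\cE_s).
\]
The terms $s',\dots,s$ for block $b_s$ therefore add up to
\[
P_s(t)-P_{s'-1}(t)\ge P_s(\tau_s)-P_{s'-1}(\tau_{s'})\ge p_+-p_- .
\]
Divide \eqref{tele} by $K$ and let $\varepsilon\to0$.
\end{IEEEproof}

\subsection{A staggered alignment}

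Our construction builds on the staircase of \cite{HU13}, in which shifted blocks are joined by Reed--Solomon codes. We add one feature. A receiver may pass through positions that are good for it before it can decode the outer codewords to which they belong. This keeps the number of blocks small.

A \emph{layout} consists of $S$ \emph{regions}, where region $s$ has $n_s$ \emph{periods} and $L_s$ \emph{types}. For all large $N$ it specifies sets of indices
\[
A(s,i,\mu),\qquad 1\le s\le S,\quad 0\le i<n_s,\quad 0\le\mu<L_s,
\]
of size at least $\gamma_{s,\mu}N$. Each set lies entirely before the next in the lexicographic order of $(s,i,\mu)$. The numbers $S,n_s,L_s,\gamma_{s,\mu}$ do not depend on $N$.

\begin{prop}\label{schedule}
Fix a layout and an integer $w\ge1$. Suppose that for each $W\in\cW$ some pairs $(s,\mu)$ are declared \emph{readable}, in such a way that
\begin{enumerate}
\item if $(s,\mu)$ is readable, then $A(s,i,\mu)$ is good for $W$ for every $i$;
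\item if $(s,\mu)$ is readable, then so is $(s,\mu')$ whenever $\mu+w\le\mu'<L_s$;
\item the sum of $n_s\gamma_{s,\mu}$ over the readable pairs is at least $R>0$.
\end{enumerate}
Then every multiple $K$ of $w$ satisfies
\[
R_K(\cW)\ge R\Big(1-\frac{K_0}{K}\Big),\qquad K_0=w(S-1)+\sum_{s=1}^S\frac{L_s-1}{n_s}.
\]
\end{prop}

\begin{IEEEproof}
Assume that $K>K_0$. At an arbitrarily small cost in $R$, we may take the $\gamma_{s,\mu}$ to be rational, with common denominator $Q$. Put $T=\prod_sn_s$ and $T_s=T/n_s$. A \emph{symbol} is a string of $\lfloor N/(QT)\rfloor$ bits. Cut each $A(s,i,\mu)$ into $T_s$ consecutive \emph{pieces}, each holding $Qn_s\gamma_{s,\mu}$ symbols, and discard what is left over.

Number the blocks as $aw+e$ with $0\le a<K/w$ and $0\le e<w$. In this block, give piece number $\nu\in\{0,\dots,T_s-1\}$ of $A(s,i,\mu)$ the label
\[
o_s+awT+(iw+e+\mu)T_s+\nu,\qquad\text{where } o_1=0,\quad o_{s+1}=o_s+wT+(L_s-1)T_s .
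\]
For fixed $(s,\mu)$, the labels run once through $KT$ consecutive integers, starting at $o_s+\mu T_s\in[0,K_0T]$. Hence every integer in $[K_0T,KT)$ labels exactly one piece for each pair $(s,\mu)$. For each such integer, write an independent Reed--Solomon codeword of dimension $\lceil QR\rceil$ on those pieces. The length of this codeword does not depend on $N$, so the code exists for large $N$. Freeze all other positions and add the uniform array $\Omega$. The limiting rate is at least $R(1-K_0/K)$.

We claim that a piece which precedes a readable piece in the same block is readable or has a smaller label. Let the readable piece belong to $A(s,i,\mu)$. The labels of region $s'$ in this block lie in $awT+[o_{s'},o_{s'+1})$, which settles the earlier regions. Earlier pieces of the same set have smaller $\nu$. An earlier set $A(s,i',\mu')$ has smaller labels unless $i'w+\mu'\ge iw+\mu$. In that case $i'<i$, so $\mu'\ge\mu+w$, and the set is readable by condition 2.

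The receiver treats the codewords in increasing order of their labels. For each readable piece with the current label, it advances the corresponding block to the end of that piece, if it is not there already. By the claim, every position on the way is frozen, is good, or belongs to a codeword that is already known. By condition 3, the receiver obtains at least $\lceil QR\rceil$ symbols of the current codeword, and these determine it. After the last codeword, all remaining positions are determined. This is a path of the kind described in Section~\ref{model}.
\end{IEEEproof}

We will use the case $n_s=L_s=w=1$ twice, and we call it the \emph{plain staircase}. It requires $S$ successive sets of size $(R-o(1))N$, at least one of which is good for each channel. It achieves rate $R(1-(S-1)/K)$.

\section{Erased pure-state channels}\label{example}

For $1\le\ell\le\Lambda$, put $\delta=2^{-\ell}$ and $q=C/h(\delta)$. Since $h(\delta)\ge\ell\delta$, we have
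\begin{equation}\label{q}
q\le 2^{\ell}C\le1,\qquad q\delta\le C/\ell .
\end{equation}
The channel $W_{[\ell]}$ outputs the pure state $\sqrt{1-\delta}\,|0\rangle+(-1)^x\sqrt\delta\,|1\rangle$ with probability $q$. Otherwise it outputs an erasure flag $|2\rangle$. It is symmetric and has capacity $qh(\delta)=C$. Physically, it describes binary phase-shift keying of coherent states over a link with heralded outages. Let $P_{[\ell]}$ be its profile.

\begin{prop}\label{profiles}
For every dyadic $t$, the value $P_{[\ell]}(t)$ is nondecreasing in $\ell$. If $n$ is a power of two with $nC\le1$, then
\begin{equation}\label{est}
C-\frac C\ell\log\frac{e\ell}{nC}\;\le\;P_{[\ell]}\Big(1-\frac1n\Big)\;\le\;2^{\ell-1}nC^2 .
\end{equation}
\end{prop}

\begin{IEEEproof}
We first reduce the profile to a classical entropy. This step is an instance of the duality between pure-state channels and binary symmetric channels \cite{R18}. Let $F_i$ indicate that output $i$ is not erased. Let $Y_i$ be the product of $F_i$ and an independent Bernoulli($\delta$) bit. Let $G$ consist of the last $(1-t)N$ rows of $G_N$. By symmetry, $N(C-P_{[\ell]}(t))$ is the Holevo information of a uniform vector $v$ sent as $vG$. Given $F$, the output is, up to an isometry,
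\[
\sum_y\sqrt{\Pr[Y=y|F]}\,(-1)^{vGy}|y\rangle .
\]
Averaging over $v$ leaves orthogonal pure states, one for each value of $Gy$. Therefore
\begin{equation}\label{dual}
N\big(C-P_{[\ell]}(t)\big)=H(GY|F).
\end{equation}

For monotonicity, allow each coordinate its own $\delta$, always with $qh(\delta)=C$, and vary coordinate $i$. Write $GY=Y'\oplus Y_ig$, where $g$ is column $i$ of $G$. We may assume that $g\ne0$. The vectors $GY$ and $Y'$ lie in the same coset of $\{0,g\}$. Given this coset and the other flags, $Y'$ takes two values with some probabilities $p$ and $1-p$. The only part of $H(GY|F)$ that depends on $\delta$ is then
\[
C\,\E\,\frac{h(p*\delta)-h(p)}{h(\delta)} .
\]
Mrs.~Gerber's lemma \cite{WZ73} states that $u\mapsto h(p*h^{-1}(u))$ is convex on $[0,1]$. The quotient above is the slope of its chord from $u=0$, so it is nondecreasing in $\delta\in(0,1/2]$. Changing the coordinates one at a time proves the first assertion.

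For \eqref{est}, take $N=n$ and $t=1-1/n$, so that $GY$ is the parity of $Y$. If some $F_i=1$, the parity has conditional entropy at least $h(\delta)$. Hence $H(GY|F)\ge h(\delta)\,nq(1-nq/2)$, and \eqref{q} and \eqref{dual} give the upper bound. The parity equals one with probability at most $nq\delta\le nC/\ell\le1$. The lower bound follows because $h(x)\le x\log(e/x)$, and the latter function is increasing on $[0,1]$.
\end{IEEEproof}

We now choose the values of $\ell$ in geometric progression.

\begin{thm}\label{finite}
Let $C\le1/16$ and $m\ge1$. Let $\cW_m$ consist of the $m+1$ qutrit channels $W_{[\ell_s]}$ with $\ell_s=\lambda^{s/m}\log\Lambda$, $0\le s\le m$. Put $\eta=5\lambda^{-1/m}$. Then, for every $K\ge1$,
\[
(1-\eta)\Big(1-\frac mK\Big)_+\le\frac{R_K(\cW_m)}{C}\le\Big(1-\frac mK\Big)_++\eta .
\]
\end{thm}

\begin{IEEEproof}
Note that $2\le\log\Lambda=\ell_0\le\ell_m=\Lambda$. Put $r=\lambda^{1/m}\le\Lambda$. We may assume that $r>5$, since otherwise the claim follows from $0\le R_K\le C$. For $1\le s\le m$, let $n_s$ be the power of two with
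\[
4^{-\ell_{s-1}}\le n_sC<2\cdot4^{-\ell_{s-1}},
\]
and put $\tau_s=1-1/n_s$. Since $2\ell_{s-1}<\Lambda$, we have $n_s\ge2$. Write $P_s=P_{[\ell_s]}$. Proposition~\ref{profiles} gives $P_0\le\dots\le P_m$ and
\begin{align*}
P_{s-1}(\tau_s)&\le2^{-\ell_{s-1}}C\le C/\Lambda\le C/r,\\
C-P_s(\tau_s)&\le\frac{C}{\ell_s}\big(\log e+\log\ell_s+2\ell_{s-1}\big)\le4C/r .
\end{align*}
The last step holds because $\log e$ and $\log\ell_s$ are both at most $\ell_0$. Proposition~\ref{converse}, with $p_+-p_-=(1-\eta)C$, now yields the upper bound.

For the lower bound, put $\tau_0=1$ and $\tau_{m+1}=0$. The $\tau_s$ decrease with $s$, and $P_s(\tau_s)-P_s(\tau_{s+1})\ge(1-\eta)C$ for $0\le s\le m$. By (P), channel $s$ has at least $((1-\eta)C-o(1))N$ good indices in $(\tau_{s+1}N,\tau_sN]$. Apply the plain staircase to these $m+1$ sets.
\end{IEEEproof}

\section{Channels after a minus transform}\label{minus}

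For pure-state channels the ratio $I/(1-Z)$ is unbounded. We show next that channels of the form $W^-$ behave like classical channels in two respects. In this section entropies are in nats, and we write $\iota(W)=I(W)\ln2$.

Write the outputs of a channel as $\sigma\pm\Delta$, and restrict to the support of $\sigma$. In an eigenbasis of $\sigma$, with eigenvalues $\sigma_a$, the Kubo--Mori and Bures forms are
\[
\KM_\sigma(X)=\sum_{a,b}|X_{ab}|^2\,\frac{\ln\sigma_a-\ln\sigma_b}{\sigma_a-\sigma_b},\qquad
\Bu=\sum_{a,b}\frac{2|\Delta_{ab}|^2}{\sigma_a+\sigma_b},
\]
where the first quotient is $1/\sigma_a$ if $\sigma_a=\sigma_b$. We need three known estimates. For states $\rho,\xi$ and Hermitian $X$,
\begin{equation}\label{three}
D(\rho\|\sigma)\le\KM_\sigma(\rho-\sigma),\qquad
\KM_\xi(X)\le v^{-1}\KM_\sigma(X)\ \text{ if }\xi\ge v\sigma>0,\qquad
\Bu\le2(1-Z).
\end{equation}
The first two appear in \cite{GR22}. The first follows by bounding the operator concave function $\ln\rho$ by its tangent at $\sigma$. The second follows from the formula $\KM_\sigma(X)=\int_0^\infty\tr[X(\sigma+s)^{-1}X(\sigma+s)^{-1}]\,ds$. For the third, let $L$ be the Hermitian solution of $\sigma L+L\sigma=2\Delta$, and measure in its eigenbasis, as in \cite{BC94}. An eigenvector with eigenvalue $l_y$ has probabilities $p_y(1\pm l_y)$, where $p_y=\langle y|\sigma|y\rangle$. Thus
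\[
Z\le\sum_yp_y\sqrt{1-l_y^2}\le1-\tfrac12\tr\sigma L^2=1-\Bu/2 .
\]

To compare the two forms, put
\[
\omega_{ab}=\ln\frac{\sigma_a}{\sigma_b},\qquad \nu_{ab}=\frac{|\Delta_{ab}|^2}{\sqrt{\sigma_a\sigma_b}},\qquad \phi(t)=\sum_{a,b}\nu_{ab}\,e^{i\omega_{ab}t}.
\]
Exchanging $a$ and $b$ shows that $\phi$ is real. With $\beta(t)=\frac\pi2\sech^2(\pi t)$, we have the Fourier integrals
\[
\int_{\mathbb R}\beta(t)e^{i\omega t}dt=\frac{\omega/2}{\sinh(\omega/2)},\qquad
\int_{\mathbb R}\sech(\pi t)e^{i\omega t}dt=\sech(\omega/2),
\]
of a kind familiar from the comparison of matrix means \cite{HK99}. Consequently
\begin{equation}\label{fourier}
\KM_\sigma(\Delta)=\sum_{a,b}\nu_{ab}\frac{\omega_{ab}/2}{\sinh(\omega_{ab}/2)}=\int\phi\,\beta\,dt,\qquad
\Bu=\sum_{a,b}\nu_{ab}\sech(\omega_{ab}/2)=\int\phi(t)\sech(\pi t)\,dt .
\end{equation}

\begin{prop}\label{classical}
If $V=W^-$ for a binary-input cq channel $W$, then $\iota(V)\le\pi(1-Z(V))$. In particular, $I(V)\le\pi\log(1/Z(V))$.
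\end{prop}

\begin{IEEEproof}
If $W$ has outputs $\sigma_0\pm\Delta_0$, then $V$ has outputs $\sigma_0\otimes\sigma_0\pm\Delta_0\otimes\Delta_0$. The function $\phi$ of $V$ is therefore the square of the function $\phi$ of $W$, and so it is nonnegative. Since $\beta(t)\le\frac\pi2\sech(\pi t)$, applying \eqref{three} and \eqref{fourier} to $V$ gives
\[
\iota(V)=\tfrac12\sum_\pm D(\sigma\pm\Delta\|\sigma)\le\KM_\sigma(\Delta)\le\tfrac\pi2\Bu\le\pi(1-Z(V)).
\]
The second claim follows from $1-Z\le\ln(1/Z)$.
\end{IEEEproof}

Repetition plays a central role for classical polar codes at low capacity, where a moderate amount of it costs little rate \cite{FJHM18}. On weak pure-state channels it can cost most of the rate while the repeated channel is still weak. The next proposition shows that this does not happen after a minus transform.

\begin{prop}\label{repeat}
For every $\epsilon>0$ there is $\kappa>0$ with the following property. If $V=W^-$ for a binary-input cq channel $W$, and $n=2^i$ satisfies $n\log(1/Z(V))\le2\kappa$, then $I(V^{+^i})\ge(1-\epsilon)\,n\,I(V)$.
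\end{prop}

\begin{IEEEproof}
Let $\sigma,\Delta,\phi,\Bu$ refer to $V$, so that $\phi\ge0$. Fix $v\in(0,1)$, and let $t$ be a centered Gaussian of variance $v^2$. Put $\Delta_t=\sigma^{it}\Delta\sigma^{-it}$ and $\Delta'=\E\Delta_t$. The channel $V'$ with outputs $\sigma\pm\Delta'$ is degraded from $V$.

We first show that $V'$ retains nearly all the information of $V$. For either sign, $H(\sigma\pm\Delta')-H(\sigma\pm\Delta)$ is the Holevo information of the ensemble $\{\sigma\pm\Delta_t\}$. It is therefore at most $\E D(\sigma\pm\Delta_t\|\xi)$ for any state $\xi$. Choose $\xi=\sigma\pm(1-v)\Delta\ge v\sigma$. Using \eqref{three} and $|e^{ix}-1+v|^2\le v^2+x^2$, we obtain
\[
\iota(V)-\iota(V')\le v^{-1}\E\,\KM_\sigma\big(\Delta_t-(1-v)\Delta\big)
\le v\sum_{a,b}\nu_{ab}(1+\omega_{ab}^2)\frac{\omega_{ab}/2}{\sinh(\omega_{ab}/2)}
=v\int\phi\,(\beta-\beta'')\,dt .
\]
The identity $(\sech^2)''=4\sech^2-6\sech^4$ gives $\beta-\beta''\le\frac\pi2(1+2\pi^2)\sech(\pi t)\le33\sech(\pi t)$. Since $\phi\ge0$,
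\begin{equation}\label{smooth}
\iota(V)-\iota(V')\le33\,v\Bu .
\end{equation}

Next we repeat $V'$. Put
\[
y=\tr\big[(\Delta'\sigma^{-1/2})^2\big]=\sum_{a,b}\nu_{ab}e^{-v^2\omega_{ab}^2}\le c_v\Bu,
\qquad c_v=\max_\omega e^{-v^2\omega^2}\cosh(\omega/2)<\infty .
\]
Fix the mask of the $n$-fold repetition, and let $\bar\rho$ be the average of its two product outputs. Its Holevo information equals $n\iota(V')-D(\bar\rho\|\sigma^{\otimes n})$. Relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{MDSFT13}. Together with $\tr\Delta'=0$, this gives
\[
D(\bar\rho\|\sigma^{\otimes n})\le\ln\tr\Big[\big(\bar\rho\,(\sigma^{\otimes n})^{-1/2}\big)^2\Big]=\ln\frac{(1+y)^n+(1-y)^n}{2}\le\ln\cosh(ny)\le\frac{n^2y^2}{2}.
\]
By degradation and \eqref{smooth},
\[
\iota(V)-\frac{\iota(V^{+^i})}{n}\le\Big(33v+\frac{c_v^2\,n\Bu}{2}\Big)\Bu .
\]
Finally, \eqref{three} and \eqref{IZ} give $\Bu\le2(1-Z(V))\le4\iota(V)$, and the hypothesis gives $n\Bu\le4\kappa$. It suffices to choose $v$, and then $\kappa$, so that $4(33v+2c_v^2\kappa)\le\epsilon$.
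\end{IEEEproof}

\section{Universal polar codes at low capacity}\label{universal}

We divide a block according to the position of the first minus sign. \emph{Branch} $j\ge0$ is the interval $[+^j-]$, of length $2^{-j-1}$. The branches occur in increasing order of $j$. For a channel $W$, put
\[
V_j=W^{+^j-},\qquad \alpha_j=2^{-j}\log\frac1{Z(V_j)}\in[0,\infty].
\]
By Proposition~\ref{classical}, the information of branch $j$ is at most $\frac\pi2\alpha_j$.

We also use a known ordering of split channels \cite{S16}, whose proof carries over to quantum outputs:
\begin{equation}\label{order}
V^{-+}\text{ is degraded from }V^{+-}\text{ for every channel }V .
\end{equation}
Indeed, with four uniform inputs, $V^{+-}$ maps $x_2\oplus x_4$ to the four outputs and the two bits $x_1\oplus x_2$ and $x_3\oplus x_4$. Keeping only the sum of these two bits gives $V^{-+}$, formed from the pairs $(1,3)$ and $(2,4)$. Taking $V=W^{+^j}$ yields $Z(V_{j+1})\le Z(V_j)^2$. Hence
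\begin{equation}\label{mono}
\alpha_0\le\alpha_1\le\alpha_2\le\cdots .
\end{equation}

\subsection{A fixed number of blocks}

\begin{thm}\label{fixedK}
For all $C\le1/16$ and $K\ge1$,
\[
\frac{\lambda^{-1/K}}{200K^2}\le\frac{R_K(\cQ(C))}{C}\le5\lambda^{-1/K}.
\]
\end{thm}

\begin{IEEEproof}
The upper bound is Theorem~\ref{finite} with $m=K$. For the lower bound, put $J=\lceil\log(3/C)\rceil\le2\Lambda$ and $u=2^{-J}\in(C/6,C/3]$. The branches $j\ge J$ have total length $u$. Every $W\in\cQ(C)$ thus satisfies $3u\le\frac\pi2\sum_{j<J}\alpha_j+u$, and so
\begin{equation}\label{mass}
\sum_{j<J}\alpha_j\ge u .
\end{equation}
Let $g=\lceil K^{-1}\log\lambda\rceil+2$ and $r=2^g$, so that $4\lambda^{1/K}\le r\le8\lambda^{1/K}$. Since $Kg\ge\log\lambda+2\ge\frac12\log\Lambda$, we have
\[
gr^K\ge\frac{4^K}{2K}\Lambda\ge2\Lambda\ge J .
\]
Let $\cJ_1=\{J,\dots,J+g-1\}$. For $s=1,\dots,K$, let $\cJ_{s+1}$ consist of the $gr^s$ integers immediately below $\cJ_s$. Then $\cJ_2,\dots,\cJ_{K+1}$ cover $\{0,\dots,J-1\}$.

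Put $a_s=u/(Kgr^s)$. By \eqref{mass}, for each $W\in\cQ(C)$ there are $s\le K$ and a nonnegative $j'\in\cJ_{s+1}$ with $\alpha_{j'}\ge a_s$. By \eqref{mono}, $\alpha_j\ge a_s$ for all $j\in\cJ_s$. For these $j$ we have $2^ja_s\le1$, so
\[
Z(V_j)\le2^{-2^ja_s}\le1-2^{j-1}a_s .
\]
Fact (E) supplies $(a_s/4-o(1))N$ indices in branch $j$ that are good for every channel obeying this bound. Their union over the $gr^{s-1}$ branches in $\cJ_s$ has size $(u/(4Kr)-o(1))N$.

Form this union for each $s\le K$ such that $\cJ_s$ has no negative element. This gives at most $K$ successive sets, and every $W\in\cQ(C)$ has one of them good. The plain staircase achieves at least
\[
\frac1K\cdot\frac{u}{4Kr}\ge\frac{C\lambda^{-1/K}}{192K^2},
\]
which proves the lower bound.
\end{IEEEproof}

\subsection{A fixed fraction of capacity}

To come close to $C$, a receiver has to gather information from many branches at once. We will need the fact that polarization is uniform over all cq channels. Quantitative results on the speed of cq polarization are given in \cite{HR18}, but the following form is enough here.

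\begin{prop}\label{uniform}
For every $\zeta\in(0,1)$ there is $d$ such that, for every binary-input cq channel $V$, at least a fraction $I(V)-\zeta$ of the strings $\bs\in\{-,+\}^d$ satisfy $Z(V^{\bs})\le\zeta$.
\end{prop}

\begin{IEEEproof}
Let $Z_n$ be the root fidelity after $n$ uniformly random transforms, and put $x=\zeta^2/16$. By \eqref{rec}, $Z_n$ is a supermartingale. Given the past and $Z_n=z$, the mean of $\sqrt{Z_{n+1}}$ is at most $\frac12(z+\sqrt{2z-z^2})$. By strict concavity this is at most $\sqrt z$, and it is at most $\sqrt z-c_x$ on $[x,1-x]$ for some $c_x>0$. Hence $\sum_n\Pr[x\le Z_n\le1-x]\le1/c_x$.

Take $d=\lceil1/(xc_x)\rceil$. Some $n\le d$ then has $\Pr[x\le Z_n\le1-x]\le x$. By \eqref{rec} and \eqref{IZ}, $I(V)\le\Pr[Z_n<x]+x+\sqrt{2x}$. Markov's inequality now gives
\[
\Pr[Z_d\le\sqrt x]\ge\Pr[Z_n<x]-\sqrt x\ge I(V)-4\sqrt x=I(V)-\zeta,
\]
and $\sqrt x\le\zeta$.
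\end{IEEEproof}

\begin{thm}\label{fraction}
Fix $\theta\in(0,1)$, and let $K_\theta(C)$ be the least $K$ with $R_K(\cQ(C))\ge\theta C$. Then
\[
K_\theta(C)=\Theta\big(\log\log(1/C)\big)\qquad\text{as }C\to0,
\]
with constants that depend only on $\theta$.
\end{thm}

\begin{IEEEproof}
Theorem~\ref{fixedK} gives $K_\theta(C)\ge\log\lambda/\log(5/\theta)$, which is the lower bound.

For the upper bound, put $\epsilon=(1-\theta)/8$. Constants implied by $O(\cdot)$ depend only on $\epsilon$. It suffices to serve the channels with $I(W)=C$. Any other member of $\cQ(C)$ can be degraded to one of these by erasures, and it inherits the good indices of the degraded channel. Take $\kappa$ from Proposition~\ref{repeat}, and put $c=\log\frac{2}{1+2^{-\kappa}}\in(0,1)$. Take $d$ from Proposition~\ref{uniform} with $\zeta=\epsilon c$.

\emph{Step 1: Active cells.} We subdivide each branch by the position of the second minus sign. For $l\ge j$, \emph{cell} $(j,l)$ is the interval $[+^j-+^{l-j}-]$, of length $2^{-l-2}$. The cells occur in lexicographic order. Call a cell \emph{active} for $W$ if $2^l\alpha_j\ge\kappa$.

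A branch with $\alpha_j=0$ has no information and no active cell. In any other branch, let $l_j$ be the least active value of $l$. The active cells of this branch fill the interval $[+^j-+^{l_j-j}]$, of length $2^{-l_j-1}$. Its channel has root fidelity $2^{-2^{l_j}\alpha_j}\le2^{-\kappa}$, and so it has Holevo information at least $c$ by \eqref{IZ}. The active cells of all branches therefore have total length at most $C/c$. In particular, every active cell satisfies
\[
l\ge l_-:=\lfloor\Lambda+\log c-1\rfloor .
\]
We assume that $C$ is small enough for $l_-$ to be nonnegative.

If $l_j=j$, the whole branch is active. Otherwise $2^{l_j-j}\log(1/Z(V_j))=2^{l_j}\alpha_j<2\kappa$. Proposition~\ref{repeat} then shows that the active cells hold at least a fraction $1-\epsilon$ of the information of the branch. In total, the active cells hold information at least $(1-\epsilon)C$.

\emph{Step 2: Sound subcells.} Split each cell into \emph{subcells} $(j,l,\bs)=[+^j-+^{l-j}-\bs]$, where $\bs\in\{-,+\}^d$. Call a subcell \emph{sound} for $W$ if its cell is active and its channel has $Z\le\epsilon$. By Proposition~\ref{uniform} and Step 1, the sound subcells have total length at least
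\[
(1-\epsilon)C-\epsilon c\cdot C/c=(1-2\epsilon)C .
\]
Put $J=\lceil\log(1/(\epsilon C))\rceil$ and $l_+=J+\lceil\log J\rceil$. The cells with $j\ge J$ have total length at most $\epsilon C$. The same is true of the cells with $j<J$ and $l>l_+$. We keep only the cells with
\[
0\le j<J,\qquad \max\{j,l_-\}\le l\le l_+ .
\]
This choice does not depend on $W$. For every $W$, it retains sound subcells of total length at least $(1-4\epsilon)C$.

Soundness has two monotonicity properties.
\begin{itemize}
\item[(a)] If $(j,l,\bs)$ is sound and $j<l$, then $(j+1,l,\bs)$ is sound. This follows from \eqref{mono} and \eqref{order}, since the second string arises from the first by replacing one $-+$ with $+-$.
\item[(b)] There is a positive integer $d'=O(1)$ such that, if $(j,l,\bs)$ is sound, then so is $(j,l',\bs')$ for all $l'\ge l+d'$ and all $\bs'$. Indeed, each transform at most doubles $Z$, so the latter subcell has $Z\le2^{d+1}2^{-\kappa2^{d'}}$. We choose $d'$ to make this at most $\epsilon$.
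\end{itemize}

\emph{Step 3: The layout.} Each branch with $l_-<j<J$ forms a region by itself, and there are $O(1)$ of these. To group the other branches, put $e_0=0$ and $e_{i+1}=e_i+1+\lfloor\epsilon e_i\rfloor$. The nonempty sets
\[
\{j\ge0:\ e_i\le l_--j<e_{i+1}\}
\]
are the remaining regions. Number all regions in the order in which they occur in the block. The periods of a region are its branches. Its types are the retained pairs $(l,\bs)$ in lexicographic order, and they are the same in all its branches. In each subcell we use the subset given by (E) with $z=\epsilon$. For large $N$, this subset fills at least a fraction $1-2\epsilon$ of the subcell.

We have $e_i\ge(1+\epsilon)^{i-1}$ for $i\ge1$, and $e_{i+1}-e_i>\epsilon e_i$. Only the region containing $j=0$ can be cut short. Consequently
\begin{equation}\label{counts}
S=O(\log\Lambda),\qquad \sum_s\frac1{n_s}=O(1),\qquad L_s\le2^d(l_+-l_-+1)=O(\log\Lambda).
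\end{equation}

\emph{Step 4: Readable types.} Declare a type readable for $W$ if its subcell is sound in every branch of the region. Condition 1 of Proposition~\ref{schedule} holds by construction. Condition 2 holds with $w=d'2^d=O(1)$, by (b).

For condition 3, note that every retained sound subcell with $j>l_-$ is readable. Now fix $(l,\bs)$. By (a), the branches $j\le l_-$ in which this subcell is sound are those with $l_--j<x$, for some integer $0\le x\le l_-+1$. Choose $i$ with $e_i\le x<e_{i+1}$, so that $x\le(1+\epsilon)e_i$. The $e_i$ branches with $l_--j<e_i$ make up whole regions, and the type is readable in those regions. Hence condition 3 holds with
\[
R=\frac{(1-2\epsilon)(1-4\epsilon)}{1+\epsilon}\,C\ge(1-7\epsilon)C .
\]

By \eqref{counts}, the number $K_0$ in Proposition~\ref{schedule} is $O(\log\Lambda)$. Let $K$ be the least positive multiple of $w$ with $K\ge K_0/\epsilon$. Then $K=O(\log\log(1/C))$ and $R_K(\cQ(C))\ge(1-8\epsilon)C=\theta C$.
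\end{IEEEproof}

\section{Conclusion}\label{concl}

For a classical binary-input channel, aligning polar blocks recovers at most a constant factor in rate. For classical-quantum channels of low capacity it can account for almost all of the rate, and no outer code or decoding order in our model makes a bounded number of blocks sufficient. A fixed number $K$ of blocks retains a fraction of order $\lambda^{-1/K}$ of the capacity, while any fixed fraction takes $\Theta(\log\log(1/C))$ blocks.

Several questions remain. The two bounds in \eqref{main} differ by a factor of order $K^2$, and we have not determined how $K_\theta(C)$ grows as $\theta\to1$. Our converse concerns compound channels and MACs whose inputs are the polar codewords themselves. It does not bound Han--Kobayashi coding optimized over auxiliary variables and symbol maps. It would also be interesting to know whether another fixed kernel, or a short inner code, can secure a fixed fraction of capacity with a bounded number of blocks.

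\end{document}
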